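# A Loss-Adaptive Group Lasso for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency theorem of Meier, van de Geer and Bühlmann for the logistic Group Lasso needs bounded predictors, probabilities bounded away from zero and one, and at most of order $\sqrt{n/\log G}$ active groups among $G$. For well-specified models with a non-singular second moment matrix, we construct an estimator which attains a Group Lasso error bound for all smooth convex proper losses at once. A loss qualifies if it satisfies a local margin condition and a sample size condition that is linear in the sparsity, up to logarithms. Different losses may be used in different directions. The estimator is computed by polynomially many convex programs, and its only tuning parameter is a confidence level. For bounded predictors and group sizes, a lower bound on the Fisher information then suffices for the rate $N_0\log(nG)/n$, with the number $N_0$ of active groups as large as order $n/\{\log(nG)\log^4n\}$. If the probabilities lie in $[\epsilon,1-\epsilon]$, the same holds with effective sample size $n\epsilon$, and this dependence on $\epsilon$ is minimax optimal. The ordinary logistic Group Lasso has neither property, whatever its penalty parameter.

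**Keywords:** Adaptive estimation, Fisher information, Group sparsity, Minimax rate, Proper loss, Rare events.

## 1 Introduction

The Group Lasso (Yuan and Lin, 2006) carries the idea of the Lasso (Tibshirani, 1996) over to predictors which come in groups. For binary responses and $G$ groups of sizes $df_1,\dots,df_G$, Meier *et al.* (2008) study the minimizer of

$$\sum_{i=1}^n\left[\log\{1+\exp(x_i^T\beta)\}-y_ix_i^T\beta\right]+\lambda\sum_{g=1}^G\sqrt{df_g}\,\|\beta_g\|_2. \tag{1.1}$$

Their theorem bounds the mean squared error of the linear predictor by a multiple of $(1+N_0)\log(G)/n$, where $N_0$ is the number of active groups. It assumes bounded predictors, probabilities in $[\epsilon,1-\epsilon]$ and $N_0=O(\sqrt{n/\log G})$. The dependence on $\epsilon$ is left unspecified.

Other analyses for bounded predictors either have a similar square-root restriction or need an a priori bound on the candidate linear predictors (van de Geer, 2008; Bach, 2010; Kwemou, 2016). Larger models are covered under sub-Gaussianity, equivalence of moments or a growth condition on the logistic risk (Negahban *et al.*, 2012; Alquier *et al.*, 2019; Dedieu, 2019; Chinot *et al.*, 2020). Boundedness does not imply these conditions with dimension-free constants. Ilandarideva *et al.* (2022) reach linear sparsity with bounded predictors for a given smooth loss whose risk grows quadratically. Their regression result assumes a strongly monotone response function, which the logistic function is not.

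The likelihood is not the only convex criterion for a logistic model. Vuffray *et al.* (2016) penalize the exponential loss in Ising models, and Tan (2020) penalizes a covariate balancing loss for propensity scores. Both work with sample sizes at least quadratic in the sparsity. Which loss gives the smallest error bound depends on the unknown distribution.

We show that no choice has to be made. Our estimator minimizes the Group Lasso penalty under constraints from many losses, and Theorem 2.1 gives it the error bound of the best one. The theorem assumes a well-specified model, but neither bounded predictors nor probabilities bounded away from zero and one. As a corollary, we replace the pointwise condition on the probabilities by a condition on the Fisher information, allow nearly linear sparsity and obtain the optimal dependence on $\epsilon$. We also show that a change of estimator is unavoidable.

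Section 2 defines the estimator and states the upper bounds. Lower bounds follow in Section 3, and Section 4 discusses limitations. The proofs are collected in the Appendix.

## 2 Loss-Adaptive Group Lasso

### 2.1 Model Setup

Let $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge3$, be independent copies of $(x,y)$, and let $P_n$ denote the sample average. The vector $x$ consists of the intercept $x_0=1$ and groups $x_g\in\mathbb R^{df_g}$, $g=1,\dots,G$. We put $D=\max_g df_g$ and

$$\|\beta\|=\sum_{g=0}^G\|\beta_g\|_2,\qquad \|x\|_*=\max_{0\le g\le G}\|x_g\|_2,\qquad \pi(\eta)=\frac1{1+e^{-\eta}},\qquad v=\pi(1-\pi).$$

Except in Remark 2.2, the model is well-specified:

$$\mathbb P[y=1\mid x]=\pi(\eta^0),\qquad \eta^0=x^T\beta^0.$$

Apart from the intercept, $\beta^0$ has $N_0$ non-zero groups, and $s=1+N_0$. We assume that $\Sigma=\mathbb E[xx^T]$ is finite and write $d^2(\delta)=\delta^T\Sigma\delta$. Thus $d^2(\widehat\beta-\beta^0)$ is the error measure of Meier *et al.* (2008). The letters $c$ and $C$ denote positive universal constants which may change from line to line.

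We call a loss *admissible* if it has the form

$$\gamma(x,y,\eta)=1\{\|x\|_*\le K_\gamma\}\int_0^\eta\omega(u)\{\pi(u)-y\}\,du. \tag{2.1}$$

Here $K_\gamma\in\{1,2,4,\dots\}$ is a truncation level. The weight $\omega>0$ must make $\omega\cdot(\pi-y)$ non-decreasing and $M_\gamma$-Lipschitz for $y=0,1$. The integral is the usual representation of a proper loss with logistic link (Buja *et al.*, 2005; Reid and Williamson, 2010). Convexity of the loss is equivalent to

$$-(1-\pi)\le(\log\omega)'\le\pi. \tag{2.2}$$

The weight $\omega=1$ gives the logistic loss, $\omega=v^{-1/2}$ the exponential loss, and $\omega=1/v$ a balancing loss (Zhao, 2019). The last two become admissible after a modification for large $|\eta|$. Positive multiples of admissible losses are admissible.

Write $\gamma'$ for the derivative in $\eta$. The score $\xi=\gamma'(x,y,\eta^0)$ satisfies $\mathbb E[\xi\mid x]=0$. The excess risk, the score variance and the Hessian are

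$$\mathcal E_\gamma(\delta)=\mathbb E\left[\gamma(x,y,\eta^0+x^T\delta)-\gamma(x,y,\eta^0)\right],$$

$$\sigma_\gamma^2=\max_g\left\|\mathbb E[\xi^2x_gx_g^T]\right\|_{op},\qquad H_\gamma=\mathbb E\left[1\{\|x\|_*\le K_\gamma\}\,(\omega v)(\eta^0)\,xx^T\right].$$

The empirical risk is $R_\gamma(\beta)=P_n\gamma(x,y,x^T\beta)$.

### 2.2 Algorithm

#### 2.2.1 A Finite Family of Losses

By (2.2), $\log\omega$ is 1-Lipschitz. On an interval of length $O(\log n)$ there are therefore only polynomially many weights, up to constant factors.

Let $\Omega$ be the set of positive 1-Lipschitz functions which satisfy (2.2) and $\omega(0)\le1$. Put $L=\lceil2\log n\rceil$. Consider integer sequences $m=(m_j)_{|j|\le L}$ with

$$m_j\ge-L,\qquad m_0\le0,\qquad |m_{j+1}-m_j|\le1.$$

Let $\omega_m$ be the largest element of $\Omega$ with $\omega_m(j)\le e^{m_j}$ for all $|j|\le L$. Explicitly, $\omega_m=\min_jf_j$, where $f_j(j)=e^{m_j}$ and

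$$f_j'=\min(1,\pi f_j)\ \text{ to the right of } j,\qquad f_j'=-\min\{1,(1-\pi)f_j\}\ \text{ to the left of } j.$$

Each branch of $f_j$ is a multiple of $1+e^{\pm\eta}$ followed by a straight line.

The family $\Gamma$ consists of the losses (2.1) with weight some $\omega_m$ and $K_\gamma\le n$. It has at most $(L+1)9^L(1+\log_2n)=O(n^5)$ members.

**Lemma 2.1.**

*(a) Let $\gamma$ be admissible, with weight $\omega$ and $K_\gamma\le n$. There is a $\gamma^*\in\Gamma$ with the same truncation level and with weight at least $\omega/(4M_\gamma)$, such that*

$$\sigma_{\gamma^*}\le C\left(\sigma_\gamma/M_\gamma+K_\gamma/\sqrt n\right).$$

*(b) Every $\gamma\in\Gamma$ is admissible with $M_\gamma\le2$. It satisfies $\mathcal E_\gamma(a\beta^0)\le2a^2$ for $a>0$, and*

$$t^2\mathcal E_\gamma(\delta)\le CL\,\mathcal E_\gamma(t\delta)+Ct^2d^2(\delta)/n\qquad\text{for all }\delta\text{ and all }t\ge1. \tag{2.3}$$

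Inequality (2.3) says that the members of $\Gamma$ turn local curvature into nearly quadratic growth at all distances.

#### 2.2.2 Nested Constraints

Fix a confidence parameter

$$\tau\ge D+\log(nG).$$

We estimate the noise level of a loss by

$$\widehat\sigma_\gamma(\beta)=\max_g\left\|P_n\left[\min\{|\gamma'(x,y,x^T\beta)|,1+L\}^2x_gx_g^T\right]\right\|_{op}^{1/2}+K_\gamma L\sqrt{\tau/n}.$$

The estimator $\widehat\beta$ is defined in Table 1. The constant $A$ is universal and is fixed in Appendix A.2. Any minimizer may be used in steps (2a) and (2c).

> **Loss-Adaptive Group Lasso Algorithm**
>
> (1) Set $\widehat\beta=0$, $\rho_k=2^{-k}\sqrt n$ and $\mathcal C_0=\{\beta:\|\beta\|\le\rho_0\}$.
>
> (2) For $k=0,\dots,\lceil\log_2n\rceil$:
>
> (2a) For every $\gamma\in\Gamma$, let $\beta_\gamma$ minimize $R_\gamma$ over $\mathcal C_k$, and set $\lambda_\gamma=A\{\widehat\sigma_\gamma(\beta_\gamma)\sqrt{\tau/n}+K_\gamma^2\rho_k\tau/n\}$.
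>
> (2b) Set $\mathcal D_k=\{\beta\in\mathcal C_k:R_\gamma(\beta)\le R_\gamma(\beta_\gamma)+2\rho_k\lambda_\gamma\text{ for all }\gamma\in\Gamma\}$. If $\mathcal D_k$ is empty, go to (3).
>
> (2c) Let $\widehat\beta=\widehat\beta_k$ minimize $\|\beta\|$ over $\mathcal D_k$. Set $\mathcal C_{k+1}=\{\beta\in\mathcal D_k:\|\beta-\widehat\beta_k\|\le\rho_{k+1}\}$.
>
> (3) Return $\widehat\beta$.

Table 1: The estimator. All minimizations are convex programs of polynomial size.

Step (2c) is a Group Lasso in constrained form. The next result shows that a poor loss does no harm, because its constraint does not exclude $\beta^0$.

**Proposition 2.1.** *Let $\bar\sigma_\gamma=\sigma_\gamma+K_\gamma L\sqrt{\tau/n}$. With probability at least $1-e^{-\tau}$, the following holds in every round $k$ with $\beta^0\in\mathcal C_k$. The set $\mathcal D_k$ contains $\beta^0$, and whenever $\beta^0+\delta\in\mathcal D_k$,*

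$$\mathcal E_\gamma(\delta)\le C\left\{\bar\sigma_\gamma\rho_k\sqrt{\tau/n}+K_\gamma^2\rho_k^2\tau L^3/n\right\}\qquad\text{for all }\gamma\in\Gamma. \tag{2.4}$$

### 2.3 Comparison with Other Procedures

Several ingredients have earlier sources. Intersecting confidence sets goes back to Lepski (1990). Halving a radius without knowing the curvature is a device of Juditsky and Nesterov (2014). Shrinking balls are also used by Ilandarideva *et al.* (2022), whose method works with one loss and is tuned with the sparsity and the curvature. Penalty levels estimated from residuals appear in Belloni *et al.* (2012). We pass from empirical to theoretical risk by an inequality of Srebro *et al.* (2010), whose results Foygel and Srebro (2011) applied to sparse linear regression.

Feng *et al.* (2024) learn an optimal convex loss in linear regression by minimizing an asymptotic variance. In our setting the quality of a loss also depends on its restricted curvature. The algorithm in Table 1 does not estimate this curvature, and it never selects a loss.

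### 2.4 Consistency

The assumptions of Meier *et al.* (2008) can be written as follows, with the intercept counted as a predictor and $K^2$ in place of their $nL_n^2$.

(A1) $\epsilon\le\pi(\eta^0)\le1-\epsilon$ almost surely.

(A2) $\Sigma\succeq\nu^2I$ for some $\nu>0$.

(A3) $\mathbb E[x_gx_g^T]=I$ for all $g$, and $\|x\|_*\le K$ almost surely.

(A4) $(1+N_0^2)K^2\log G$ is at most a small multiple of $n$, depending on $\epsilon$, $\nu$ and $D$.

Of these, our theorem keeps only (A2). The relevant directions form the cone

$$\mathcal T=\{\delta:\|\delta\|\le8\sqrt s\,d(\delta)/\nu\}.$$

**Theorem 2.1.** *There is a universal constant $C_0$ with the following property. Assume that the model is well-specified, that (A2) holds and that $\tau\ge D+\log(nG)$. Let $r>0$. Suppose that for every $\delta\in\mathcal T$ with $d(\delta)=r$ there is an admissible loss $\gamma$, which may depend on $\delta$, such that*

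$$\mathcal E_\gamma(\delta)\ge r^2,\qquad r^2\ge C_0\left(\frac{s\sigma_\gamma^2}{\nu^2}+M_\gamma\right)\frac\tau n,\qquad n\nu^2\ge C_0\,sM_\gamma K_\gamma^2\,\tau\log^4n. \tag{2.5}$$

*Then, with probability at least $1-e^{-\tau}$,*

$$d(\widehat\beta-\beta^0)\le r\qquad\text{and}\qquad\|\widehat\beta-\beta^0\|\le8\sqrt s\,r/\nu.$$

The first condition in (2.5) is a local margin condition, with the loss scaled so that the margin constant is one. The term $s\sigma_\gamma^2\tau/(n\nu^2)$ is then the usual bound for a Group Lasso based on $\gamma$ with known noise level. The estimator knows none of $\gamma$, $r$, $s$ and $\nu$.

To compare with the original theorem, we replace (A1) and (A3) by one averaged condition.

(B) $\mathbb E[x_gx_g^T]\preceq2I$ for all $g$, and for some $\epsilon>0$ and $K\ge1$,

$$\mathbb E\left[1\{\|x\|_*\le K\}\sqrt{v(\eta^0)}\;xx^T\right]\succeq\sqrt\epsilon\;\Sigma.$$

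**Corollary 2.1.** *Assume a well-specified model, (A2) and (B). If $n\epsilon\nu^2\ge C(1+N_0)K^2\tau\log^4n$, then*

$$\mathbb P\left[d^2(\widehat\beta-\beta^0)>C\,\frac{(1+N_0)\,\tau}{n\,\epsilon\,\nu^2}\right]\le e^{-\tau}.$$

Conditions (A1) and (A3) imply (B) with $\epsilon/2$ in place of $\epsilon$. The corollary improves the original theorem in three ways.

1. The sample size is linear in $N_0$ instead of quadratic. For fixed $\epsilon,\nu,K,D$ and $\log n=O(\log G)$, we obtain the rate $(1+N_0)\log(G)/n$ up to $N_0\asymp n/(\log G\,\log^4n)$.
2. No pointwise bound on the probabilities or predictors is needed, and $\mathbb E[1/v(\eta^0)]$ may be infinite. Let $\mathcal I=\mathbb E[v(\eta^0)xx^T]$ be the Fisher information. Under (A3), $\mathcal I\succeq\iota\Sigma$ implies (B) with $\epsilon=4\iota^2$, because $\sqrt v\ge2v$. Conversely, (B) implies $\mathcal I\succeq\epsilon\Sigma$ by the Cauchy–Schwarz inequality.
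3. The dependence of the error on $\epsilon$ and $D$ is explicit, and Section 3 shows that it is optimal.

At the cost of logarithms, the margin condition can be replaced by a condition on the Hessian at $\beta^0$.

**Corollary 2.2.** *Assume a well-specified model and (A2). Suppose that for every $\delta\in\mathcal T$ there is an admissible $\gamma$ with $\delta^TH_\gamma\delta\ge d^2(\delta)$, $\sigma_\gamma\le\sigma$, $M_\gamma\le M$ and $K_\gamma\le K$. If $n\nu^2\ge CsMK^2\tau\log^5n$, then with probability at least $1-e^{-\tau}$,*

$$d^2(\widehat\beta-\beta^0)\le C\left(\frac{s\sigma^2}{\nu^2}+M\right)\frac{\tau\log^2n}{n}.$$

**Remark 2.1.** The best loss can improve on the bounds of all three classical losses by a power of $N_0$. Let $m=N_0-1$ be large and $b=2\log m$. Take the following independent variables:

- $\zeta$ uniform on $\{\pm1\}^m$;
- $\chi$ equal to $\pm1$ with probability $1/(2m)$ each, and zero otherwise;
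- $z$ uniform on $\{\pm1/b,\pm1\}$.

Let $\Pi$ project onto the orthogonal complement of $\mathbf 1\in\mathbb R^m$. Put $x=(1,\Pi\zeta+\chi\mathbf 1,z)$, with groups of size one, and $\eta^0=\chi\log m+bz$. Then $\nu^2\ge1/2$ and $\|x\|_*\le3$.

The direction $\mathbf 1$ is visible only when $\chi\ne0$, and there $v(\eta^0)\le e/m$. Also $\mathbb E[1/v(\eta^0)]\ge cm^2$. After scaling to $H_\gamma\succeq\Sigma$ on $\mathcal T$, the logistic, exponential and balancing losses therefore have $\sigma_\gamma^2$ at least $cm^2$, $cm$ and $cm^2$.

For $\omega=\min(1/v,m)$ we have $\mathbb E[(\omega^2v)(\eta^0)]\le8$, and $(\omega v)(\eta^0)\ge1/11$ when $|z|=1/b$. After scaling, $\sigma_\gamma^2\le Cb^4$ and $M_\gamma\le Cmb^2$. Corollary 2.2 gives the bound $CN_0\tau\log^6(n)/n$ once $n\ge CN_0^2\tau\log^7n$.

**Remark 2.2.** Meier *et al.* (2008) allow misspecification, with $\beta^0$ the minimizer of the logistic risk. Different losses then have different targets, but the gain in sparsity remains. Assume (A1)–(A3) with known $\epsilon$ and $K$. Let $\Gamma$ consist of the logistic loss, with $K\le K_\gamma<2K$, continued by its second order Taylor polynomial beyond $|\eta|=\log\{(1-\epsilon)/\epsilon\}$. Then Corollary 2.1 holds with $\epsilon^2$ in place of $\epsilon$ in the error bound; see Appendix A.4.

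## 3 Lower Bounds

### 3.1 General Estimators

**Proposition 3.1.** *Let $0<\epsilon\le1/4$ and $1\le N_0\le G$, and let all $G$ groups have size $D$. Let $\mathcal P$ be the class of well-specified models with predictors in $\{\pm1\}$, at most $N_0$ active groups, (A1) and $\frac12I\preceq\Sigma\preceq2I$. Every estimator $\widetilde\beta$ satisfies*

$$\sup_{\mathcal P}\ \mathbb P\left[d^2(\widetilde\beta-\beta^0)\ge c\min\left\{\frac{N_0\{D+\log(eG/N_0)\}}{n\epsilon},\ \frac1{\log(1/\epsilon)}\right\}\right]\ge\frac14.$$

Under the sample size condition of Corollary 2.1, the minimum is attained by its first term. The corollary with $\tau=D+\log(nG)$ is then rate optimal over $\mathcal P$, jointly in $n,G,N_0,D$ and $\epsilon$, provided $G\ge n^a$ and $N_0\le G^{1-a}$ for a fixed $a>0$.

### 3.2 Restriction to the Logistic Group Lasso

**Proposition 3.2.** *Consider either of the following regimes:*

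*(i) $\epsilon=1/4$, and $N_0$ is a multiple of 3 with $\sqrt n\ll N_0\ll n$;*

*(ii) $N_0=2$ and $\epsilon=o(n^{-1/2})$.*

*In each there are well-specified models with $D=1$, $G=n+N_0$ and $\Sigma=I$, satisfying (A1) and (A3) with $K=4$, for which the following holds. With probability tending to one, every minimizer $\widetilde\beta$ of (1.1), for every $\lambda\ge0$, has $d(\widetilde\beta-\beta^0)\ge c$. The same is true if the columns of the design are normalized empirically.*

By Corollary 2.1, the estimator of Table 1 is consistent in these models as soon as $N_0\log^5n=o(n\epsilon)$.

## 4 Discussion

In a well-specified logistic model, one estimator attains the error bounds of all admissible losses which satisfy (2.5). This removes the pointwise assumptions of the original consistency theorem and makes its sample size condition nearly linear in the sparsity.

Some limitations remain. The factor $\log^4n$ is not claimed to be sharp. For $\log n=O(\log G)$, our sample size condition improves on (A4) when $N_0\gg\log^4n$, and can be stronger for smaller $N_0$. The error contains $\log(nG)$ rather than $\log(eG/N_0)$, and we do not claim optimality in $\nu$. Finally, the full family $\Gamma$ is too large for practical use, and we have made no numerical study. For Corollary 2.1 alone, $O(\log^2n)$ members suffice, one for each dyadic pair $(\epsilon,K)$.

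## A Appendix

### A.1 Proof of Lemma 2.1

Write $h=\omega\pi$ and $\tilde h=\omega(1-\pi)$. Every $\omega\in\Omega$ satisfies $\omega(\eta)\le1+|\eta|$. We also use $v(\eta)\le e^{-|\eta|}$ and $e^{-L/2}\le1/n$.

**(a)** Let $M=M_\gamma$. Almost everywhere, $0\le h'\le M$ and $-M\le\tilde h'\le0$. Hence $\omega=h+\tilde h$ is $M$-Lipschitz. Moreover $\omega v=(1-\pi)h'-\pi\tilde h'\le M$, so $\omega(0)\le4M$. Thus $\omega^\circ=\omega/(4M)$ belongs to $\Omega$.

Put $m_j=\max\{\lceil\log\omega^\circ(j)\rceil,-L\}$. This sequence is allowed because $\log\omega^\circ$ is 1-Lipschitz. By maximality, $\omega_m\ge\omega^\circ$.

For $|\eta|\le L$, comparison with the nearest integer gives $\omega_m(\eta)\le e^2\omega^\circ(\eta)+e^{1/2-L}$. For $|\eta|>L$ we have $\omega_m^2v\le(1+|\eta|)^2e^{-|\eta|}\le C/n$. Therefore

$$\omega_m^2v\le C(\omega^2v/M^2+1/n)$$

everywhere. The claim follows, since $\mathbb E[\xi^2\mid x]=1\{\|x\|_*\le K_\gamma\}(\omega^2v)(\eta^0)$.

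**(b)** Let $\omega=\omega_m$. The derivative of $\omega\cdot(\pi-y)$ is non-negative by (2.2), and is at most $|\omega'|+\omega v\le2$.

Consider the function equal to $e^{-3L}(1+e^{|\eta|})$ for $|\eta|\le3L$ and continued linearly beyond. It belongs to $\Omega$ and is at most $e^{-L}$ on $[-L,L]$, so it lies below $\omega$. Since $h$ is non-decreasing, we obtain

$$(a-3L)_+/2\le h(a)\le1+a_+\qquad\text{for all }a\in\mathbb R. \tag{A.1}$$

The excess risk is $\mathcal E_\gamma(\delta)=\mathbb E[1\{\|x\|_*\le K_\gamma\}\psi_{\eta^0}(x^T\delta)]$, where

$$\psi_\eta(\Delta)=\int_0^\Delta\omega(\eta+u)\{\pi(\eta+u)-\pi(\eta)\}\,du. \tag{A.2}$$

By reflection of $\eta$, $\Delta$ and $\omega$, it suffices to consider $\Delta>0$. For $u>0$,

$$\psi_\eta'(u)=\{1-\pi(\eta)\}\,h(\eta+u)\,(1-e^{-u}),\qquad\frac u{1+u}\le1-e^{-u}\le\frac{2u}{1+u}. \tag{A.3}$$

Together with (A.1), this gives

$$\psi_\eta(\Delta)\le\{1-\pi(\eta)\}(1+\eta_+)\Delta^2. \tag{A.4}$$

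For $\eta\ge0$ and $\Delta=a\eta$, the right side is at most $a^2(\eta^2+\eta^3)e^{-\eta}\le2a^2$. This proves $\mathcal E_\gamma(a\beta^0)\le2a^2$.

For (2.3), we show that $t^2\psi_\eta(\Delta)\le CL\psi_\eta(t\Delta)+Ct^2\Delta^2/n$. If $\eta>L$, then $\psi_\eta(\Delta)\le C\Delta^2/n$ by (A.4). The same bound holds if $\eta+\Delta<-L$, by (A.3) and $h(-L)\le(1+L)e^{-L}$. We may thus assume $-L-\Delta\le\eta\le L$.

Suppose first that $t\Delta\le16(L+\Delta)$. For $0<u\le\Delta$, (A.3) and the monotonicity of $h$ give

$$\psi_\eta'(tu)\ge\frac t2\,\frac{1+u}{1+tu}\,\psi_\eta'(u)\ge\frac t2\,\frac{1+\Delta}{1+t\Delta}\,\psi_\eta'(u)\ge\frac t{34L}\,\psi_\eta'(u).$$

Integration yields $\psi_\eta(t\Delta)\ge t^2\psi_\eta(\Delta)/(34L)$.

Suppose now that $t\Delta>16(L+\Delta)$. For $u\in[t\Delta/2,t\Delta]$ we have $\eta+u-3L\ge u/2$, so $\psi_\eta'(u)\ge\{1-\pi(\eta)\}u/8$ by (A.1). Hence $\psi_\eta(t\Delta)\ge c\{1-\pi(\eta)\}t^2\Delta^2$. By (A.4), this is at least $ct^2\psi_\eta(\Delta)/(1+L)$. ∎

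### A.2 Proof of Proposition 2.1

We fix $\gamma\in\Gamma$ and drop it from the notation. The probability bounds below are applied with failure probability $e^{-t}$, where $t$ is a large universal multiple of $\tau$. Since $\tau\ge D+\log(nG)$, this allows a union bound over all losses, rounds and groups, and over nets with at most $9^D$ points. The total failure probability is at most $e^{-\tau}$.

**Step 1: the score.** If $|\eta^0|\le L$, then $|\xi|\le1+L$. If $|\eta^0|>L$, then for integers $q\ge2$,

$$\mathbb E[|\xi|^q\mid x]\le(1+|\eta^0|)^qe^{-|\eta^0|}\le2^qq!\,e^{-|\eta^0|/2}\le2^qq!/n. \tag{A.5}$$

For a unit vector $u$, the centred variable $\xi u^Tx_g$ therefore satisfies

$$\mathbb E|\xi u^Tx_g|^q\le q!\,V\{(1+L)K\}^{q-2},\qquad V=\sigma^2+4K^2/n.$$

By Bernstein's inequality (Boucheron *et al.*, 2013, Theorem 2.10), its sample mean exceeds $2\sqrt{Vt/n}+(1+L)Kt/n$ with probability at most $e^{-t}$. Using $1/2$-nets of the unit spheres, we get

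$$Z:=\|P_n\xi x\|_*\le C\bar\sigma\sqrt{\tau/n}.$$

Next, the variable $\min(|\xi|,1+L)^2(u^Tx_g)^2$ lies in $[0,(1+L)^2K^2]$, and its variance is at most $(1+L)^2K^2\sigma^2$. By (A.5), the clipping changes its mean by at most $8K^2/n$. Bernstein's inequality on $1/4$-nets gives, for all $g$,

$$\left\|P_n[\min(|\xi|,1+L)^2x_gx_g^T]-\mathbb E[\xi^2x_gx_g^T]\right\|_{op}\le\sigma^2/2+CK^2L^2\tau/n.$$

Thus $\widehat\sigma(\beta^0)$ and $\bar\sigma$ agree up to universal factors. For a universal $C_1\ge1$,

$$Z\le C_1\widehat\sigma(\beta^0)\sqrt{\tau/n},\qquad\widehat\sigma(\beta^0)\le C_1\bar\sigma. \tag{A.6}$$

We take $A=8C_1^2$.

**Step 2: the remainder.** Define

$$B(\delta)=R(\beta^0+\delta)-R(\beta^0)-P_n\xi x^T\delta\ge0,$$

so that $\mathbb EB(\delta)=\mathcal E(\delta)$.

We use the following consequence of Theorem 1 of Srebro *et al.* (2010). Let $\phi\ge0$ be a loss whose derivative in the prediction is $H$-Lipschitz. Let $\mathcal F$ be a class of predictors with worst-case Rademacher complexity $\mathcal R_n$, and let $\phi\le b$ on their range. With probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy

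$$\mathbb E\phi(f)\le2P_n\phi(f)+C(H\mathcal R_n^2\log^3n+bt/n).$$

Take for $\phi$ the first order Taylor remainder at $\eta^0$ of the integral in (2.1), with $(y,\eta^0)$ as the label. Take

$$\mathcal F=\{x\mapsto1\{\|x\|_*\le K\}\,x^T\delta:\|\delta\|\le2\rho_k\}.$$

Then $H=2$ and $b=4K^2\rho_k^2$. For fixed vectors of norm at most $K$, the norm of their Rademacher average has mean at most $K/\sqrt n$. By bounded differences it is sub-Gaussian about its mean, with variance factor $K^2/n$. Taking the maximum over groups gives $\mathcal R_n\le CK\rho_k\sqrt{\tau/n}$. Hence

$$\mathcal E(\delta)\le2B(\delta)+CK^2\rho_k^2\tau L^3/n\qquad\text{whenever }\|\delta\|\le2\rho_k. \tag{A.7}$$

**Step 3: one round.** We work on the event where (A.6) and (A.7) hold. Suppose that $\beta^0\in\mathcal C_k$, and write $\rho=\rho_k$ and $z=K^2\rho\tau/n$. The set $\mathcal C_k$ has diameter at most $2\rho$ and $R(\beta_\gamma)\le R(\beta^0)$. So $B(\beta_\gamma-\beta^0)\le2\rho Z$.

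A convex function $f$ with 2-Lipschitz derivative satisfies

$$\{f'(b)-f'(a)\}^2\le4\{f(b)-f(a)-f'(a)(b-a)\}.$$

The first term of $\widehat\sigma$ is a maximum of seminorms of the vector of clipped derivatives, and clipping is a contraction. Hence $|\widehat\sigma(\beta_\gamma)-\widehat\sigma(\beta^0)|\le2K\{B(\beta_\gamma-\beta^0)\}^{1/2}$, which gives

$$|\widehat\sigma(\beta_\gamma)-\widehat\sigma(\beta^0)|\sqrt{\tau/n}\le\sqrt{8Zz}\le\frac Z{2C_1}+4C_1z.$$

Combining this with (A.6), we obtain

$$Z\le2C_1\widehat\sigma(\beta_\gamma)\sqrt{\tau/n}+8C_1^2z\le\lambda_\gamma\le C\left(\bar\sigma\sqrt{\tau/n}+z\right).$$

By convexity, $R(\beta^0)\le R(\beta_\gamma)+2\rho Z\le R(\beta_\gamma)+2\rho\lambda_\gamma$. This holds for every $\gamma\in\Gamma$, so $\beta^0\in\mathcal D_k$.

If $\beta^0+\delta\in\mathcal D_k$, then $R(\beta^0+\delta)\le R(\beta^0)+2\rho\lambda_\gamma$ and $\|\delta\|\le2\rho$. Thus $B(\delta)\le4\rho\lambda_\gamma$, and (A.7) gives (2.4). ∎

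### A.3 Proof of Theorem 2.1

Put $\theta=\sqrt s/\nu$. Because of the intercept, $\nu\le1$ and $\theta\ge1$.

**Step 1: reduction to $\Gamma$.** Let $\delta_1\in\mathcal T$ with $d(\delta_1)=r$. Let $\gamma$ satisfy (2.5) for $\delta_1$, with constants $\sigma,M,K$. Since $r^2\le\mathcal E_\gamma(\delta_1)\le Mr^2/2$, we have $M\ge2$. It follows from (2.5) that

$$K\le n,\qquad r^2\ge1/n,\qquad n\ge C_0\theta^2M.$$

Take $\gamma^*$ from Lemma 2.1(a). The expression (A.2) is increasing in the weight, so $\mathcal E_{\gamma^*}(\delta_1)\ge r^2/(4M)$. We apply convexity and (2.3), and average the two resulting bounds. For large $C_0$ this gives

$$\mathcal E_{\gamma^*}(t\delta_1)\ge c\,\frac{r^2}M\left(t+\frac{t^2}L\right)\qquad\text{for all }t\ge1. \tag{A.8}$$

Next, $M\bar\sigma_{\gamma^*}\le C(\sigma+MKL\sqrt{\tau/n})$, and the last condition in (2.5) gives $M^2K^2L^2\tau/n\le CM/\theta^2$. By the last two conditions in (2.5),

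$$\bar\sigma_{\gamma^*}\theta\sqrt{\tau/n}\le\frac{Cr}{M\sqrt{C_0}},\qquad\frac{K^2\theta^2\tau L^3}n\le\frac C{C_0ML}. \tag{A.9}$$

**Step 2: the initial set.** By (A2), $\|\beta^0\|\le\theta d(\beta^0)$, so $\beta^0\in\mathcal T$. If $\beta^0\ne0$, apply Step 1 to $\delta_1=a\beta^0$ with $a=r/d(\beta^0)$. Lemma 2.1(b) gives $a^2d^2(\beta^0)/(4M)\le2a^2$. Hence $\|\beta^0\|^2\le8M\theta^2\le n$. In all cases, $\beta^0\in\mathcal C_0$.

**Step 3: the last correct round.** We work on the event of Proposition 2.1. Let $k$ be the last round of the algorithm with $\beta^0\in\mathcal C_k$. Then $\beta^0\in\mathcal D_k$. We claim that

$$\beta^0+\delta\in\mathcal D_k\ \text{ and }\ \rho_k\le4\theta d(\delta)\quad\Longrightarrow\quad d(\delta)<r. \tag{A.10}$$

Such a $\delta$ has $\|\delta\|\le2\rho_k\le8\theta d(\delta)$, so it lies in $\mathcal T$. If $d(\delta)\ge r$, write $\delta=t\delta_1$ with $t\ge1$ and $d(\delta_1)=r$. Then $\rho_k\le4\theta tr$, and (2.4) and (A.9) give

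$$\mathcal E_{\gamma^*}(t\delta_1)\le\frac C{\sqrt{C_0}}\,\frac{r^2}M\left(t+\frac{t^2}L\right).$$

For large $C_0$ this contradicts (A.8), which proves (A.10).

We now show that $\rho_k\le4\theta r$. If $k=\lceil\log_2n\rceil$, then $\rho_k\le n^{-1/2}\le r$. Otherwise $\beta^0\notin\mathcal C_{k+1}$, so $\delta=\widehat\beta_k-\beta^0$ has $\|\delta\|>\rho_k/2$. Let $S$ consist of the intercept and the active groups. Since $\beta^0\in\mathcal D_k$, we have $\|\widehat\beta_k\|\le\|\beta^0\|$, and therefore $\|\delta_{S^c}\|\le\|\delta_S\|$. Hence

$$\rho_k/2<\|\delta\|\le2\sqrt s\,\|\delta\|_2\le2\theta d(\delta).$$

By (A.10), $d(\delta)<r$, and so $\rho_k\le4\theta r$.

The sets in the algorithm are nested, so the output $\widehat\beta$ lies in $\mathcal D_k$. This gives $\|\widehat\beta-\beta^0\|\le2\rho_k\le8\theta r$. Finally, $d(\widehat\beta-\beta^0)\ge r$ would contradict (A.10). ∎

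### A.4 Proofs of Corollaries 2.1 and 2.2 and of Remark 2.2

**Corollary 2.1.** Condition (B) forces $\epsilon\le1/4$, and it persists when $K$ is rounded up to a power of two. Define $b>0$ by $v(b)=\epsilon/4$. Let $\omega(\eta)=2\cosh(\eta/2)=v(\eta)^{-1/2}$ on $[-b,b]$, continued along its tangents. This weight satisfies (2.2), and $\sqrt\epsilon\,\omega/2\in\Omega$. The loss with weight $\omega$ and truncation level $K$ is therefore admissible with $M_\gamma\le4/\sqrt\epsilon$. By convexity of $\cosh$, $\omega^2v\le1$, so $\sigma_\gamma^2\le2$. This variance property of the exponential loss is also used by Vuffray *et al.* (2016).

On $[-b,b]$ we have $h(\eta)=e^{\eta/2}$. Beyond $b$, $h'\ge\sinh(b/2)/2\ge e^{b/2}/8$, because $\cosh(b/2)\ge2$. Thus $h(\eta+u)\ge h(\eta)(1+u)/8$ for $|\eta|\le b$ and $u\ge0$. By (A.3) and symmetry,

$$\psi_\eta(\Delta)\ge\sqrt{v(\eta)}\,\Delta^2/16\qquad\text{for }|\eta|\le b\text{ and all }\Delta.$$

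Since $\sqrt v\,1\{|\eta|\le b\}\ge\sqrt v-\sqrt\epsilon/2$, condition (B) gives $\mathcal E_\gamma(\delta)\ge\sqrt\epsilon\,d^2(\delta)/32$ for all $\delta$. After multiplying the loss by $32/\sqrt\epsilon$, we have $\mathcal E_\gamma\ge d^2$, and both $\sigma_\gamma^2$ and $M_\gamma$ are at most $C/\epsilon$. Theorem 2.1 applies with $r^2=Cs\tau/(n\epsilon\nu^2)$. ∎

**Corollary 2.2.** Fix a non-zero $\delta\in\mathcal T$ and its loss $\gamma$. Since $\omega v\le M$, we have $M\ge1$ and hence $K\le n$. Take $\gamma^*$ from Lemma 2.1(a), with Lipschitz constant $M$. By dominated convergence,

$$\lim_{t\to\infty}t^2\mathcal E_{\gamma^*}(\delta/t)=\delta^TH_{\gamma^*}\delta/2\ge d^2(\delta)/(8M).$$

Applying (2.3) to $\delta/t$ and using $n\ge CM$, we get $\mathcal E_{\gamma^*}(\delta)\ge d^2(\delta)/(CML)$.

The loss $CML\gamma^*$ therefore satisfies the margin condition in (2.5). Its Lipschitz constant is at most $CML$, and its score variance is at most $CL^2(\sigma^2+M^2K^2/n)$. Since $\theta^2M^2K^2/n\le M$, Theorem 2.1 gives the claim. ∎

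**Remark 2.2.** The continued loss has second derivative in $[\epsilon/2,1/4]$. Its score is $\xi=\pi(\eta^0)-y$, and $\mathbb E[\xi x]=0$ by the definition of $\beta^0$. Since $|\xi|\le1$, the proof of Proposition 2.1 applies without (A.5).

Moreover, $\mathcal E_\gamma(\delta)\ge\epsilon d^2(\delta)/4$ for all $\delta$, and $\bar\sigma_\gamma\le C$. Thus (A.8) and (A.9) hold with $\gamma^*=\gamma$, $M=1/\epsilon$ and $r^2=C_0\theta^2\tau/(n\epsilon^2)$. Also $\|\beta^0\|\le\theta\log(1/\epsilon)\le\sqrt n$. Step 3 of Appendix A.3 is unchanged. ∎

### A.5 Proof of Proposition 3.1

We need a set $\mathcal U$ in the Euclidean unit ball of $\mathbb R^{GD}$ whose members have at most $N_0$ non-zero groups and pairwise distances at least $1/4$. On $N_0$ fixed groups, a volume argument gives at least $4^{N_0D}$ such points.

Alternatively, form $N_0$ blocks of $Q=\lfloor G/N_0\rfloor$ groups. Choose one group in each block and give its first coordinate the value $N_0^{-1/2}$. A Hamming ball of radius $N_0/2$ contains at most $2^{N_0}Q^{N_0/2}$ such choices. Greedy selection thus gives at least $(\sqrt Q/2)^{N_0}$ points at pairwise distance at least one. The larger of the two sets satisfies

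$$|\mathcal U|\ge4,\qquad\log|\mathcal U|\ge cN_0\{D+\log(eG/N_0)\}.$$

Let $\zeta$ be uniform on $\{\pm1\}^{GD}$. Put $a=1+\log\{\epsilon/(1-\epsilon)\}$ and

$$r^2=c_1\min\left\{\frac{\log|\mathcal U|}{n\epsilon},\ \frac1{\log(1/\epsilon)}\right\},$$

where $c_1$ is a small universal constant. For $u\in\mathcal U$, let $P_u$ be the model with $x=(1,\zeta)$ conditioned on $|ru^T\zeta|\le1$, and with $\eta^0=a+ru^T\zeta$. It satisfies (A1).

By Hoeffding's inequality, the excluded event has probability at most $\alpha=2\exp\{-1/(2r^2)\}$. For small $c_1$, $\alpha\le\min(1/12,\epsilon r^2/2)$. Before conditioning, $\mathbb E(x^T\delta)^4\le3\|\delta\|_2^4$, so the excluded event contributes at most $\sqrt{3\alpha}\,\|\delta\|_2^2$ to $\mathbb E(x^T\delta)^2$. Hence $\frac12I\preceq\Sigma\preceq2I$ under $P_u$, and $P_u\in\mathcal P$.

Let $P_*$ have the unconditioned design and linear predictor $a$. Since $v\le10\epsilon$ on $[a-1,a+1]$,

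$$KL(P_u\,\|\,P_*)\le2\alpha+5\epsilon\,\mathbb E_u(ru^T\zeta)^2\le11\epsilon r^2.$$

By Fano's inequality, every procedure for identifying $u$ has average error probability at least

$$1-\frac{11n\epsilon r^2+\log2}{\log|\mathcal U|}\ge\frac14.$$

If $d^2(\widetilde\beta-\beta^0)<r^2/128$, then $\|\widetilde\beta-\beta^0\|_2<r/8$, and the nearest parameter identifies $u$. The result follows. ∎

### A.6 Proof of Proposition 3.2

All variables $\zeta_j$ below are independent uniform signs, and $T$ indexes $n$ inactive predictors.

In case (i), write $N_0=3l$ and let $S$ index the active predictors. Let $u\in\mathbb R^{3l}$ have $2l$ entries $1/\sqrt{6l}$ followed by $l$ entries $-2/\sqrt{6l}$. Let $\Pi$ centre a vector within each of these two blocks, so that it projects onto the orthogonal complement of $u$ and $\mathbf 1$. Independently, let $\chi=\pm1$ with probability $1/(2N_0)$ each, and $\chi=0$ otherwise. Put

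$$x_S=\Pi\zeta_S+\zeta_0u+\chi\mathbf 1,\qquad x_T=\zeta_T,\qquad\eta^0=u^Tx_S=\zeta_0.$$

In case (ii), let $a$ be an independent Bernoulli$(1/2)$ variable, and put

$$x_1=2a-1,\quad x_2=\sqrt2\,a\zeta_0,\quad x_T=\sqrt2\,(1-a)\zeta_T,\quad\eta^0=a\left(\log\frac\epsilon{1-\epsilon}+1+\zeta_0\right).$$

In both cases $\Sigma=I$, $\|x\|_*\le4$ and (A1) holds.

Empirical normalization amounts to penalty weights $w_j$ with $\max_j|w_j-1|=o_P(1)$, by Hoeffding's inequality. We allow any such weights. Let $X$ be the design matrix, and let $\pi^0$ and $\widetilde\pi$ be the vectors of true and fitted probabilities. The optimality conditions for (1.1) are

$$X_j^T(y-\widetilde\pi)=\lambda w_jz_j,\qquad|z_j|\le1,\qquad z_j=\operatorname{sign}(\widetilde\beta_j)\ \text{ if }\widetilde\beta_j\ne0. \tag{A.11}$$

All events below have probability tending to one and do not depend on $\lambda$. Suppose that $\|\widetilde\beta-\beta^0\|_2<c_1$ for a small universal $c_1$. We derive two incompatible bounds on $\lambda$.

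**Lower bound on $\lambda$.** A matrix of independent signs with $n$ rows and at most $n$ columns has operator norm at most $C\sqrt n$ (Vershynin, 2018, Theorem 4.4.5). In case (i), also $\sum_i|\chi_i|\le2n/N_0$. Hence $\|X\|_{op}\le C\sqrt n$ in both cases.

Condition on everything except $\zeta_T$. The $n$ entries of $X_T^T(y-\pi^0)$ are then independent Rademacher sums. Their common variance is $V\ge n/16$, and their fourth moments are at most $3V^2$. By Chebyshev's inequality and (A.11),

$$\frac n6\le\|X_T^T(y-\pi^0)\|_2\le2\lambda\sqrt n+\frac14\|X\|_{op}^2\,c_1.$$

For small $c_1$, this gives $\lambda\ge\sqrt n/24$.

**Upper bound in case (i).** At most $6lc_1^2$ active coordinates have $z_j\ne\operatorname{sign}(u_j)$, and $\sum_{j\in S}\operatorname{sign}(u_j)=l$. Hence $\sum_{j\in S}w_jz_j\ge l/3$. Since $\mathbf 1^Tx_S=3l\chi$, summing (A.11) over $S$ gives

$$\lambda\le9\sum_i|\chi_i|\le18n/N_0=o(\sqrt n).$$

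**Upper bound in case (ii).** Here $\beta_2^0=1/\sqrt2$, so $\widetilde\beta_2\ne0$. When $a_i=1$ we have $\|x_i\|_2=2$, so the fitted linear predictor is within $2c_1$ of the true one and $\widetilde\pi_i\le C\epsilon$. By (A.11),

$$\lambda w_2\le\sqrt2\sum_ia_i(y_i+C\epsilon)=O_P(n\epsilon)=o_P(\sqrt n).$$

Both upper bounds contradict $\lambda\ge\sqrt n/24$. ∎
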